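# Convex-type orderings of skew-elliptical random vectors with unequal skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient conditions of Yin (2023) for Hessian orderings of skew-elliptical vectors require equal location and skewness parameters. We replace this requirement by equality of the means and one scalar inequality. The result covers every Hessian order with convex test functions and every normal scale mixture generator with finite mean. When the scale matrices of the symmetric parts are nonsingular and proportional, the inequality is necessary and sufficient for the centred vectors to be convex ordered under all such generators. For arbitrary generators with finite mean, we give a more restrictive sufficient condition for the convex order. We also determine exactly when the linear convex and positive linear convex orders of the centred vectors hold under all generators with finite mean.

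## 1. Introduction

Stochastic orders compare random vectors through the expectations of a class of test functions; see Müller and Stoyan (2002) and Shaked and Shanthikumar (2007). In a Hessian order, introduced by Arlotto and Scarsini (2009), the Hessian matrices of the test functions lie in a given cone $\mathcal C$. The basic example is the convex order, which compares the variability of two risks with the same mean.

Müller (2001) and Arlotto and Scarsini (2009) characterized these orders for normal vectors. Pan, Qiu and Hu (2016) and Yin (2021) treated elliptical vectors. Skewed models were studied by Amiri, Izadkhah and Jamalizadeh (2020), Amiri and Balakrishnan (2022), Pu, Balakrishnan and Yin (2021) and Pu, Zhang and Yin (2021). Guéant (2026) examines when the convex order can be read off from one-dimensional projections, as it can for elliptical vectors with a common generator.

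The closest work is Yin (2023), on skew-elliptical vectors with location $\mu$, scale matrix $\Omega$, skewness vector $\delta$ and a common generator. Theorem 3.1 there gives the Hessian order when
$$\mu^x=\mu^y,\qquad \delta^x=\delta^y,\qquad \Omega^y-\Omega^x\in\mathcal C^*.$$
These conditions have the advantage of not involving the generator, which is often unknown. However, they cannot compare two vectors with different skewness. The difficulty is that a change of skewness produces a gradient term in the usual interpolation identity, and convexity gives that term no sign.

We ask how much additional scale compensates for a change of skewness, whatever the generator. Put $\Sigma=\Omega-\delta\delta'$, and suppose for illustration that $\Sigma^x=\sigma_x^2I$ and $\Sigma^y=\sigma_y^2I$ with $\sigma_x,\sigma_y>0$. We prove that, in any dimension, the centred vectors are convex ordered under every normal scale mixture generator with finite mean if and only if
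$$\sqrt{\sigma_y^2+|\delta^y|^2}-\sqrt{\sigma_x^2+|\delta^x|^2}\ \ge\ |\delta^y-\delta^x|.$$
This class of generators gives the skew-normal distributions and all skew-$t$ distributions with a mean. The sufficiency part extends to non-proportional matrices and to all cones of positive semi-definite matrices. For these cones and generators it strictly contains Yin's theorem. Our necessity statements concern validity over a class of generators; one fixed generator may allow weaker conditions.

Section 2 fixes notation and proves the inequalities that control the gradient term. Section 3 applies them to Hessian, increasing-Hessian and linear orderings, and includes two results for arbitrary generators with finite mean. Section 4 lists what remains open.

## 2. Preliminaries

### 2.1 Skew-elliptical distributions

Let $(U_0,U)\in\mathbb R\times\mathbb R^n$ be spherically distributed. We call its law the *generator*, and we always assume $0<b:=E|U_0|<\infty$. Put $W=|U_0|-b$. For $\mu,\delta\in\mathbb R^n$ and $\Sigma\succeq0$, the vector $\mu+\delta|U_0|+\Sigma^{1/2}U$ is skew-elliptical with scale matrix $\Omega=\Sigma+\delta\delta'$; see Branco and Dey (2001) and Azzalini and Capitanio (2003). Our $\delta$ is the $\delta_w$ of Yin (2023). No density is assumed.

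Throughout,
$$X=\mu^x+\delta^x|U_0|+(\Sigma^x)^{1/2}U,\qquad Y=\mu^y+\delta^y|U_0|+(\Sigma^y)^{1/2}U, \tag{2.1}$$
and $d=\delta^y-\delta^x$. The mean of $X$ is $\mu^x+b\delta^x$, and its centred version is
$$X^c=X-EX=\delta^xW+(\Sigma^x)^{1/2}U.$$
We define $Y^c$ likewise. By sphericity, $a'X^c$ has the law of $(a'\delta^x)W+\sqrt{a'\Sigma^xa}\,U_1$.

Let $(Z_0,Z)$ be standard normal in $\mathbb R^{n+1}$. Put $N=|Z_0|$ and $b_0=EN=\sqrt{2/\pi}$. The generator is a *normal scale mixture* if $(U_0,U)=V(Z_0,Z)$, where $V>0$ is independent of $(Z_0,Z)$. Then $b=b_0EV$. The choice $V=(\nu/\chi^2_\nu)^{1/2}$, with $\nu>1$, is the $t_\nu$ generator.

### 2.2 Stochastic orderings

We write $X\le_{cx}Y$ if $Ef(X)\le Ef(Y)$ for all convex $f$. For integrable vectors these expectations exist in $(-\infty,\infty]$. It suffices to test the class $\mathcal T$ of convex $C^2$ functions with bounded first and second derivatives. Indeed, a convex function is an increasing limit of Lipschitz convex functions, and these can be mollified.

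Let $\mathcal C$ be a closed convex cone contained in the cone $\mathcal C_{psd}$ of positive semi-definite matrices. Its dual is
$$\mathcal C^*=\{A=A':\operatorname{tr}(AB)\ge0\text{ for all }B\in\mathcal C\}.$$
Let $\mathcal F_{\mathcal C}$ consist of the $C^2$ functions whose Hessian $H_f$ takes values in $\mathcal C$ and grows at most polynomially. The Hessian order $X\le_{\mathcal C}Y$ means that $Ef(X)\le Ef(Y)$ for all $f\in\mathcal F_{\mathcal C}$. The increasing-Hessian order $\le_{i\mathcal C}$ uses only the increasing members of $\mathcal F_{\mathcal C}$.

The cone $\mathcal C_{psd}$ gives the convex order and the increasing convex order $\le_{icx}$. The cone of completely positive matrices, whose dual consists of the copositive matrices, gives the completely positive order.

Finally, $X\le_{lcx}Y$ means that $a'X\le_{cx}a'Y$ for all $a\in\mathbb R^n$, and $X\le_{plcx}Y$ means the same for all $a\in\mathbb R^n_+$.

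The next lemma is the known case of equal skewness (Yin, 2023). We include a proof under our moment assumption.

**Lemma 2.1.** *Let $X_i=\delta W+\Sigma_i^{1/2}U$ for $i=0,1$.*

*(a) If $\Sigma_0\preceq\Sigma_1$, then $X_0\le_{cx}X_1$.*

*(b) If the generator is a normal scale mixture and $\Sigma_1-\Sigma_0\in\mathcal C^*$, then $X_0\le_{\mathcal C}X_1$.*

**Proof.** (a) We have $\Sigma_0^{1/2}=\Sigma_1^{1/2}K$ for a contraction $K$, and $K$ is a convex combination of orthogonal matrices. Hence $X_0$ is a convex combination of vectors distributed as $X_1$.

(b) Condition on $(V,Z_0)$. The Gaussian interpolation identity (Houdré, Pérez-Abreu and Surgailis, 1998; Müller, 2001) expresses the difference of the conditional expectations of $f$ as
$$\frac{V^2}2\int_0^1E\operatorname{tr}\{(\Sigma_1-\Sigma_0)H_f(G_t)\}\,dt,$$
where $G_t$ is normal with mean $\delta W$ and covariance $V^2\{(1-t)\Sigma_0+t\Sigma_1\}$. This is nonnegative. $\square$

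### 2.3 Inequalities for a change of skewness

Write points of $\mathbb R^{n+1}$ as $x=(x_0,u)$, and let $e_0=(1,0)$. The gradient and Laplacian in $u$ are $\nabla_u$ and $\Delta_u$. For $w=(w_0,w_u)$, put $\partial_wf=w'\nabla f$.

**Lemma 2.2.** *If $f\in\mathcal T$ on $\mathbb R^{n+1}$ and $w_0>0$, then*
$$\frac{|w|^2}{2w_0}E[Z'\nabla_uf(N,Z)]+E[N\,\partial_wf(N,Z)]\ \ge\ b_0\,\partial_wf(0). \tag{2.2}$$

**Proof.** Both sides are positively homogeneous in $w$, so assume $|w|^2=2w_0$. Then $v=w-e_0$ is a unit vector different from $-e_0$. By continuity we may also assume $v\ne e_0$.

Affine functions give equality in (2.2). We may therefore assume $f(0)=0$ and $\nabla f(0)=0$, so that
$$x'\nabla f(x)\ge f(x)\ge0. \tag{2.3}$$
Let $\varphi$ be the standard normal density on $\mathbb R^{n+1}$, and let $F(x)=x+x_0v$. We must show that $\int_{x_0>0}F'\nabla f\,\varphi\ge0$.

Split the half-space into the wedges $D_\pm=\{x_0>0,\ \pm v'x>0\}$. Their common face is $L=\{x_0>0,\ v'x=0\}$. Put $J=\int_Lx_0f\varphi\,dS$.

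On $D_+$, apply (2.3) to the term $x'\nabla f$, and integrate the term $x_0\partial_vf$ by parts. The face $x_0=0$ contributes nothing, and the outer normal on $L$ is $-v$. Hence
$$\int_{D_+}F'\nabla f\,\varphi\ \ge\ -J+\int_{D_+}(1-v_0+x_0\,v'x)f\varphi\ \ge\ -J. \tag{2.4}$$

For $D_-$, choose orthonormal coordinates $(y,z,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{n-1}$ in which
$$e_0=(s,c,0),\qquad v=(-s,c,0),\qquad c=\cos\theta_0,\quad s=\sin\theta_0,\quad 0<\theta_0<\pi/2.$$
With $(y,z)=\rho(\cos\theta,\sin\theta)$, we have $D_-=\{|\theta|<\theta_0\}$ and $L=\{\theta=\theta_0\}$. On $L$ we have $x_0=2sc\rho$. Define
$$m(\theta)=sc+c^2\tan\theta,\qquad \kappa(\theta)=m'(\theta)=c^2/\cos^2\theta.$$
On $D_-$ we have $0<\kappa\le1$, and
$$F=\big(c^2y-scz,\ (1+c^2)z+scy,\ \zeta\big)=\kappa\,x+m\,(-z,y,0)+(1-\kappa)(0,z,\zeta).$$

The last vector field makes a nonnegative contribution. Indeed, $D_-$, $\kappa$ and $\varphi$ are invariant under $(y,z,\zeta)\mapsto(y,-z,-\zeta)$, and $\nabla f$ is a monotone map. By (2.3), the inner product of $\nabla f$ with the sum of the first two fields is at least
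$$\kappa f+m\,\partial_\theta f=\partial_\theta(mf).$$
Now $\varphi$ does not depend on $\theta$, while $m(-\theta_0)=0$ and $m(\theta_0)=2sc$. Therefore
$$\int_{D_-}F'\nabla f\,\varphi\ \ge\ \int_L2sc\rho\,f\varphi\,d\rho\,d\zeta=J.$$
Adding (2.4) proves the lemma. $\square$

The next inequality is our main tool. Its constant depends on neither the dimension nor the mixing law.

**Lemma 2.3.** *Let the generator be a normal scale mixture. If $f\in\mathcal T$ on $\mathbb R^{n+1}$ and $w_0>0$, then*
$$\frac{|w|^2}{2w_0}E[U'\nabla_uf(|U_0|,U)]+E[W\,\partial_wf(|U_0|,U)]\ \ge\ 0. \tag{2.5}$$

**Proof.** Assume again that $|w|^2=2w_0$. Put $c^2=w_0/2$ and $s^2=|w_u|^2/(2w_0)$, so that $c^2+s^2=1$.

*Step 1: reduction to two scales.* Let $V_1,V_2$ be independent copies of $V$. The left side of (2.5) equals $E\Psi(V_1,V_2)$, where
$$\Psi(\alpha,\beta)=E\big[\alpha Z'\nabla_uf(\alpha N,\alpha Z)+(\alpha N-\beta b_0)\,\partial_wf(\alpha N,\alpha Z)\big].$$
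Here $|\Psi(\alpha,\beta)|$ is bounded by a constant times $\alpha+\beta$. It suffices to prove $\Psi(\alpha,\beta)+\Psi(\beta,\alpha)\ge0$. By rescaling the argument of $f$, and by continuity, we may take $\alpha=1$ and $\beta=r\in(0,1)$.

For $t\ge0$ and $\rho\in\{r,1\}$, define the bounded functions
$$P_\rho(t)=E\,\partial_wf(t,\rho Z),\qquad Q_\rho(t)=E\,\Delta_uf(t,\rho Z)\ge0.$$
Gaussian integration by parts gives
$$\begin{aligned}\Psi(1,r)&=EQ_1(N)+E[(N-rb_0)P_1(N)],\\ \Psi(r,1)&=r^2EQ_r(rN)+E[(rN-b_0)P_r(rN)].\end{aligned}$$
The quadratic form of $H_f$ is nonnegative at $(w_0,w_u/2)$. Hence $w_0\,e_0'H_fw\ge-\frac14|w_u|^2\Delta_uf$, and so
$$P_\rho'\ge-\tfrac12s^2Q_\rho. \tag{2.6}$$
In particular,
$$M(t)=P_1(t)+s^2\int_0^tQ_1(y)\,dy$$
is nondecreasing.

Adding a linear function to $f$ adds the same constant to $P_1$ and $P_r$, and leaves $\Psi(1,r)+\Psi(r,1)$ unchanged. We may thus assume $EM(N)=0$. Put
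$$K=c^2EQ_1(N)+E[NM(N)].$$
Chebyshev's covariance inequality gives $K\ge0$. We show that $\Psi(1,r)\ge K$ and $\Psi(r,1)\ge-K$.

*Step 2: the larger scale.* The density $p(t)=b_0e^{-t^2/2}$ of $N$ satisfies $E[N;N>t]=p(t)$. Hence $E[N\int_0^NQ_1]=EQ_1(N)$. Since $P_1\le M$, we obtain
$$\Psi(1,r)=K-rb_0EP_1(N)\ge K.$$

*Step 3: a pointwise bound at the smaller scale.* Fix $t\ge0$ and $\ell>0$, and put $\lambda=\sqrt{1-r^2}$. Apply Lemma 2.2 to the function
$$(x_0,u)\mapsto f(t+\ell x_0,\ rz+\lambda u)$$
and the direction $(w_0/\ell,\ w_u/\lambda)$. Then average over an independent standard normal vector $z$. As $rz+\lambda Z$ is standard normal, Gaussian integration by parts yields
$$\Big(\frac{c^2\lambda^2}{\ell}+s^2\ell\Big)EQ_1(t+\ell N)+E[NP_1(t+\ell N)]\ \ge\ b_0P_r(t).$$
We have $\lambda\le1$, and
$$\ell\,EQ_1(t+\ell N)=E\Big[N\int_t^{t+\ell N}Q_1\Big]\le E\Big[N\int_0^{t+\ell N}Q_1\Big].$$
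After multiplication by $\ell^2/b_0$, it follows that, for $g(y)=e^{-y^2/(2\ell^2)}$,
$$\int_0^\infty\big\{c^2Q_1(t+y)+yM(t+y)\big\}g(y)\,dy\ \ge\ P_r(t)\int_0^\infty yg(y)\,dy. \tag{2.7}$$

This inequality is linear in $g$, so it extends to mixtures over $\ell\in(0,1]$. Since $z\mapsto e^{-t\sqrt z}$ is completely monotone, Bernstein's theorem shows that $e^{-ty}$ is a mixture of the functions $e^{-ky^2}$, $k\ge0$. Thus (2.7) holds for
$$g(y)=p(t+y)=p(t)e^{-ty}e^{-y^2/2}.$$
With this choice, and using $Q_1\ge0$,
$$P_r(t)\,E(N-t)_+\le c^2EQ_1(N)+E[(N-t)_+M(N)]=K-E[\min(N,t)M(N)]\le K.$$
The last step is again the covariance inequality. Since $E(N-t)_+\ge b_0-t$ and $K\ge0$, we conclude, whatever the sign of $P_r(t)$, that
$$(b_0-t)P_r(t)\le K\qquad(0\le t\le b_0). \tag{2.8}$$

*Step 4: the smaller scale.* Let $\gamma(t)=E[rN-b_0;\ rN>t]$. This function is continuous, negative at $0$, increasing on $[0,b_0]$ and positive on $[b_0,\infty)$. It therefore has a zero $t_*\in(0,b_0)$, and
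$$0\le\gamma(t)\le E[rN;\ rN>t]=rp(t/r)\qquad(t\ge t_*).$$
Integration by parts and (2.6) give
$$E[(rN-b_0)P_r(rN);\ rN>t_*]=\int_{t_*}^\infty\gamma P_r'\,dt\ \ge\ -r^2EQ_r(rN).$$
By (2.8), the same expectation over $\{rN\le t_*\}$ is at least $-K$. Hence $\Psi(r,1)\ge-K$, as required. $\square$

In dimension one, a direct argument handles every generator.

**Lemma 2.4.** *Let $\delta_i\in\mathbb R$, $\sigma_i\ge0$ and $\omega_i=(\sigma_i^2+\delta_i^2)^{1/2}$ for $i=1,2$. If $\omega_2-\omega_1\ge|\delta_2-\delta_1|$, then, for every generator,*
$$\delta_1W+\sigma_1U_1\le_{cx}\delta_2W+\sigma_2U_1.$$

**Proof.** Use the parameters $p=(\omega+\delta)/2$ and $q=(\omega-\delta)/2$, and let
$$\xi=\delta|U_0|+\sigma U_1=(p-q)|U_0|+2\sqrt{pq}\,U_1.$$
The hypothesis says that $p_1\le p_2$ and $q_1\le q_2$. Passing to the law of $-\xi$ exchanges $p$ and $q$. By continuity, it is therefore enough to show that, for $p,q>0$ and $f\in\mathcal T$,
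$$\partial_pEf(\xi-E\xi)=E[(\dot\xi-b)f'(\xi-E\xi)]\ge0,\qquad\text{where }\dot\xi=|U_0|+\sqrt{q/p}\,U_1.$$
As $f'$ is nondecreasing and $E\dot\xi=b$, this follows from
$$E[\dot\xi-b;\ \xi>t]\ge0\qquad(t\in\mathbb R). \tag{2.9}$$

Write $(|U_0|,U_1)=R(\cos\theta,\sin\theta)$, with $\theta$ uniform on $(-\pi/2,\pi/2)$ and independent of $R\ge0$. Then $b=2ER/\pi$. Define $\phi\in(0,\pi)$ by $\tan(\phi/2)=\sqrt{q/p}$. We have
$$\xi=\omega R\cos(\theta-\phi),\qquad \dot\xi=Rk(\theta),\qquad k(\theta)=\frac{\cos(\theta-\phi/2)}{\cos(\phi/2)}.$$
The average of $k$ over an interval with midpoint $m$ and half-length $l\le\pi/2$ is $k(m)\sin l/l$, and $\sin l/l\ge2/\pi$.

Let $t\ge0$. Given $R$, the set $\{\theta:\xi>t\}$ is either empty or an interval with endpoints $\phi-\alpha$ and $\min(\phi+\alpha,\pi/2)$, where $0<\alpha\le\pi/2$. Its midpoint lies in $[\phi/2,\phi]$, where $k\ge1$. Hence
$$E[\dot\xi;\ \xi>t]\ge\tfrac2\pi E[R\,P(\xi>t\mid R)]\ge bP(\xi>t).$$
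The second inequality holds because $P(\xi>t\mid R)$ is nondecreasing in $R$.

Let $t<0$. Given $R$, the set $\{\theta:\xi\le t\}$ is either empty or an interval with endpoints $\max(\phi-\pi-\alpha,-\pi/2)$ and $\phi-\pi+\alpha$, where $0\le\alpha<\pi/2$. Its midpoint lies in $[\phi-\pi,(\phi-\pi)/2]$, where $k\le0$. Hence $E[\dot\xi-b;\ \xi\le t]\le0$, which is equivalent to (2.9). $\square$

## 3. Main results

In this section $X$ and $Y$ are as in (2.1). For a positive definite matrix $\Gamma$, write $\|z\|_\Gamma=(z'\Gamma^{-1}z)^{1/2}$.

### 3.1 Hessian orderings

We begin with sufficient conditions.

**Theorem 3.1.** *Let the generator be a normal scale mixture, let $\mathcal C\subseteq\mathcal C_{psd}$ be a closed convex cone, and let $EX=EY$. Suppose that there are $\Gamma\succ0$ and $\sigma_x,\sigma_y>0$ such that*
$$\sigma_x^2\Gamma-\Sigma^x\in\mathcal C^*,\qquad \Sigma^y-\sigma_y^2\Gamma\in\mathcal C^*,$$
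*and*
$$\sqrt{\sigma_y^2+\|\delta^y\|_\Gamma^2}-\sqrt{\sigma_x^2+\|\delta^x\|_\Gamma^2}\ \ge\ \|\delta^y-\delta^x\|_\Gamma. \tag{3.1}$$
*Then $X\le_{\mathcal C}Y$.*

**Proof.** By Lemma 2.1(b), and because the members of $\mathcal F_{\mathcal C}$ are convex, it suffices to prove
$$\delta^xW+\sigma_x\Gamma^{1/2}U\le_{cx}\delta^yW+\sigma_y\Gamma^{1/2}U.$$
Multiplying by $\Gamma^{-1/2}$, we may assume $\Gamma=I$. If $d=0$, then $\sigma_x\le\sigma_y$ and Lemma 2.1(a) applies. So let $d\ne0$.

Denote the two square roots in (3.1) by $\omega_y$ and $\omega_x$. For $0\le t\le1$, put
$$\omega_t=(1-t)\omega_x+t\omega_y,\qquad \delta_t=\delta^x+td,\qquad \sigma_t=(\omega_t^2-|\delta_t|^2)^{1/2},$$
and $X_t=\delta_tW+\sigma_tU$. The triangle inequality gives $\omega_t>|\delta_t|$, so $\sigma_t>0$. For $f\in\mathcal T$,
$$\frac{d}{dt}Ef(X_t)=\dot\sigma_t\,E[U'\nabla f(X_t)]+E[W\,d'\nabla f(X_t)], \tag{3.2}$$
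and (3.1) implies $\dot\sigma_t\ge(\omega_t|d|-\delta_t'd)/\sigma_t$.

Apply Lemma 2.3 to $(x_0,u)\mapsto f(\delta_t(x_0-b)+\sigma_tu)$, with
$$w_0=|d|/\omega_t,\qquad w_u=(d-w_0\delta_t)/\sigma_t.$$
Then $w_0\delta_t+\sigma_tw_u=d$ and $\sigma_t^2|w|^2=2w_0(\omega_t|d|-\delta_t'd)$. The lemma therefore reads
$$\frac{\omega_t|d|-\delta_t'd}{\sigma_t}\,E[U'\nabla f(X_t)]+E[W\,d'\nabla f(X_t)]\ge0.$$
Finally, $E[U'\nabla f(X_t)]\ge0$, by the symmetry $U\mapsto-U$ and the monotonicity of $\nabla f$. Thus (3.2) is nonnegative, and $X_0\le_{cx}X_1$. $\square$

If $\delta^x=\delta^y$ and $\Sigma^x\succ0$, take $\Gamma=\Sigma^x$ and $\sigma_x=\sigma_y=1$. The hypotheses then become $\mu^x=\mu^y$ and $\Omega^y-\Omega^x\in\mathcal C^*$, which are those of Theorem 3.1 of Yin (2023).

Necessary conditions come from the skew-$t$ family with $\nu$ close to one. Put $\xi^x=\delta^xN+(\Sigma^x)^{1/2}Z$, and define $\xi^y$ likewise.

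**Theorem 3.2.** *(a) If $X^c\le_{cx}Y^c$ under the $t_\nu$ generator for a sequence $\nu\downarrow1$, then every convex, positively homogeneous $h:\mathbb R^n\to\mathbb R$ satisfies*
$$b_0h(d)+Eh(\xi^x)\le Eh(\xi^y). \tag{3.3}$$

*(b) Let $a\in\mathbb R^n$. If $a'X^c\le_{cx}a'Y^c$ for such a sequence, then*
$$\sqrt{a'\Omega^ya}-\sqrt{a'\Omega^xa}\ \ge\ |a'(\delta^y-\delta^x)|. \tag{3.4}$$

**Proof.** (a) As $\nu\downarrow1$, the mixing variable $V$ converges in law and $EV\to\infty$. Thus $T=V/EV$ has mean one and tends to zero in probability. The convex test function $x\mapsto h(x/EV+b_0\delta^y)$ gives
$$Eh(T\xi^x+b_0d)\le Eh(T\xi^y)=Eh(\xi^y).$$
The left side equals
$$Eh(\xi^x)+E[h(T\xi^x+b_0d)-h(T\xi^x)].$$
Since $h$ is Lipschitz, the difference in brackets is uniformly bounded and tends to $b_0h(d)$ in probability. This proves (3.3).

(b) Apply (a) in dimension one with $h=|\cdot|$. By symmetry, $|a'\xi^x|$ has the law of $\sqrt{a'\Omega^xa}\,N$, and similarly for $\xi^y$. $\square$

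For proportional matrices, the sufficient and the necessary conditions coincide.

**Theorem 3.3.** *Let $\Sigma^x=\sigma_x^2\Gamma$ and $\Sigma^y=\sigma_y^2\Gamma$, with $\Gamma\succ0$ and $\sigma_x,\sigma_y>0$. For arbitrary $\delta^x,\delta^y\in\mathbb R^n$, the following are equivalent:*

*(i) $X^c\le_{cx}Y^c$ under every normal scale mixture generator;*

*(ii) $X^c\le_{lcx}Y^c$ under the $t_\nu$ generator for a sequence $\nu\downarrow1$;*

*(iii) inequality (3.1) holds.*

**Proof.** Theorem 3.1 shows that (iii) implies (i), and (i) clearly implies (ii).

Assume (ii). After a linear change of variables, $\Gamma=I$. Let $\omega_x,\omega_y$ be as in the proof of Theorem 3.1. Choose a unit vector $a$ such that $\delta^y/\omega_y-\delta^x/\omega_x$ is a multiple of $a$. Then $\delta^x/\omega_x$ and $\delta^y/\omega_y$ have the same component $k$ orthogonal to $a$, and $|k|<1$. Hence
$$a'\Omega^xa=\sigma_x^2+(a'\delta^x)^2=\omega_x^2(1-|k|^2),\qquad a'\Omega^ya=\omega_y^2(1-|k|^2).$$
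Inequality (3.4) becomes
$$(\omega_y-\omega_x)\sqrt{1-|k|^2}\ge|a'd|.$$
In particular, $\omega_y\ge\omega_x$. The component of $d$ orthogonal to $a$ is $(\omega_y-\omega_x)k$. Therefore
$$|d|^2=(a'd)^2+(\omega_y-\omega_x)^2|k|^2\le(\omega_y-\omega_x)^2,$$
which is (3.1). $\square$

**Remark 3.1.** Let $\Sigma^x=\Gamma$ and $\Sigma^y=\lambda^2\Gamma$, with $\lambda>0$. If $X$ is elliptical, so that $\delta^x=0$, then (3.1) reads $\|\delta^y\|_\Gamma\le(\lambda^2-1)/2$. If $Y$ is elliptical, it reads $\lambda\ge\|\delta^x\|_\Gamma+(1+\|\delta^x\|_\Gamma^2)^{1/2}$. Neither bound can be relaxed without further information on the mixing law.

Under a stronger condition, the skewness may change for any generator. The case $\lambda=1$ of the next result is Theorem 3.2(a) of Yin (2023).

**Theorem 3.4.** *Let the generator be arbitrary, let $EX=EY$, and let $\Gamma=\Sigma^x\succ0$. Put $\gamma=\|\delta^x\|_\Gamma+(1+\|\delta^x\|_\Gamma^2)^{1/2}$. If, for some $\lambda\ge1$,*
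$$\Sigma^y\succeq\lambda^2\Sigma^x\qquad\text{and}\qquad\|\delta^y-\lambda\delta^x\|_\Gamma\le\frac{\lambda-1}{2\gamma^2},$$
*then $X\le_{cx}Y$.*

**Proof.** By Lemma 2.1(a) and a linear change of variables, we may assume $\lambda>1$, $\Sigma^x=I$ and $\Sigma^y=\lambda^2I$. Write $\delta^x=\eta e$, with $\eta\ge0$ and $|e|=1$. Let $\mathcal K$ be the set of random vectors that are smaller than $X^c$ in the convex order. It is closed under convex combinations, whatever the joint law.

Averaging $X^c$ with the identically distributed vector $\delta^xW+(2ee'-I)U$ shows that $e(\eta W+e'U)\in\mathcal K$. Since $\sqrt{1+\eta^2}-\eta=1/\gamma$, Lemma 2.4 then gives $-eW/(2\gamma)\in\mathcal K$. As $1+2\gamma\eta=\gamma^2$, it follows that
$$\frac U{\gamma^2}=\frac1{\gamma^2}X^c+\frac{2\gamma\eta}{\gamma^2}\Big(-\frac{eW}{2\gamma}\Big)\in\mathcal K.$$
For $|q|\le1$, Lemmas 2.4 and 2.1(a) give $qW/2\le_{cx}qU_1\le_{cx}U$. Hence $zW\in\mathcal K$ whenever $|z|\le1/(2\gamma^2)$.

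This applies to $z=(\lambda\delta^x-\delta^y)/(\lambda-1)$, for which $X^c=\lambda^{-1}Y^c+(1-\lambda^{-1})zW$. For $f\in\mathcal T$ we obtain
$$Ef(X^c)\le\lambda^{-1}Ef(Y^c)+(1-\lambda^{-1})Ef(X^c),$$
and so $Ef(X^c)\le Ef(Y^c)$. $\square$

### 3.2 Increasing-Hessian orderings

Theorem 3.5 of Yin (2023) assumes both $\mu^x\le\mu^y$ and $\delta^x\le\delta^y$. Under the scale conditions above, it is enough to order the means.

**Theorem 3.5.** *If $EX=EY$ is replaced by the componentwise inequality $EX\le EY$, then the hypotheses of Theorem 3.1 imply $X\le_{i\mathcal C}Y$, and those of Theorem 3.4 imply $X\le_{icx}Y$.*

**Proof.** Put $\widetilde X=X+EY-EX$. For an increasing test function $f$, we have $Ef(X)\le Ef(\widetilde X)$. Now apply the relevant theorem to $\widetilde X$ and $Y$. $\square$

### 3.3 Linear orderings

For the linear orders, the criterion needs neither proportional matrices nor a mixture representation.

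**Theorem 3.6.** *For arbitrary $\delta^x,\delta^y$ and $\Sigma^x,\Sigma^y\succeq0$, the following are equivalent:*

*(i) $X^c\le_{lcx}Y^c$ under every generator;*

*(ii) $X^c\le_{lcx}Y^c$ under the $t_\nu$ generator for a sequence $\nu\downarrow1$;*

*(iii) inequality (3.4) holds for all $a\in\mathbb R^n$.*

*The same equivalence holds for $\le_{plcx}$, with $a\in\mathbb R^n_+$ in (iii).*

**Proof.** Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.2(b). For each $a$, inequality (3.4) is the hypothesis of Lemma 2.4 for $a'X^c$ and $a'Y^c$. Thus (iii) implies (i). $\square$

The following example shows that, without proportionality, (i) and (ii) of Theorem 3.3 are no longer equivalent.

**Example 3.1.** Let $n=2$, $0<\varepsilon<1/2$, and
$$\delta^x=(1,0)',\quad\Omega^x=I,\qquad\delta^y=(1-\varepsilon,0)',\quad\Omega^y=(1+\varepsilon)^2I.$$
Inequality (3.4) reads $\varepsilon|a|\ge\varepsilon|a_1|$. Hence $X^c\le_{lcx}Y^c$ under every generator.

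Take $h(x)=(x_1+|x_2|/2)_+$. Then $h(d)=0$ and $Eh(\xi^x)=3b_0/2$. Also $h(\xi^y)=S_+$, where
$$S=(1-\varepsilon)N+2\sqrt\varepsilon\,Z_1+(1+\varepsilon)|Z_2|/2.$$
The negative part of $S$ is at most $2\sqrt\varepsilon|Z_1|$. It vanishes unless both $N$ and $|Z_2|$ are below $4\sqrt\varepsilon|Z_1|$. Therefore
$$Eh(\xi^y)=ES+ES_-=\tfrac32b_0-\tfrac12b_0\varepsilon+O(\varepsilon^{3/2}).$$
For small $\varepsilon$ this violates (3.3). Thus $X^c\le_{cx}Y^c$ fails under the $t_\nu$ generator for all $\nu$ sufficiently close to one.

Multiplying both skewness vectors by a number slightly below one, with $\Omega^x$ and $\Omega^y$ fixed, preserves (3.4) and the strict violation of (3.3). This gives an example in which $\Sigma^x$ and $\Sigma^y$ are nonsingular.

## 4. Concluding remarks

For Hessian orders with convex test functions, a change of skewness can be compensated by additional scale. Inequality (3.1) gives the exact amount for the convex order, uniformly over normal scale mixtures with finite mean, when $\Sigma^x$ and $\Sigma^y$ are nonsingular and proportional. Inequality (3.4) gives the exact amount for the linear orders, uniformly over all generators with finite mean.

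Three questions are not settled here:

1. For proportional matrices and $n\ge2$, does (3.1) imply the convex order of the centred vectors when the generator is not a normal scale mixture?
2. For non-proportional matrices, is the necessary condition (3.3) also sufficient?
3. What is the corresponding criterion for orders with non-convex test functions, such as the directionally convex order?
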